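# FROM $d^2$ TO $d^{3/2}$: THE SAMPLE COST OF HIDDEN-UNIT PLACEMENT ON THE BAND TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large output scale makes the loss minimizer of a width-one network separate its training sample. Separating the class supports also takes data, and we determine how much. We consider the activation $t+a\sin t$, $1<a\le4$, on the band task: one coordinate is uniform on inner or outer windows, and $d-1$ coordinates are uniform noise. A unit is placed if it ranks the whole positive support above the whole negative support. At every output scale $s$ above a constant, $\Theta(d^2/s+d^{3/2})$ samples are necessary and sufficient to place the global minimizers of empirical logistic loss. Their placement threshold is therefore of order $d^2/n$ when $d^{3/2}\ll n\ll d^2$ and infinite when $n\ll d^{3/2}$, although the population threshold does not depend on $d$. No rotation-equivariant learner improves on $d^{3/2}$. This lower bound covers gradient descent on fully connected networks of any width, depth, activation and loss from Gaussian initialization. It also covers uniform initialization with $o(d^{3/2})$ first-layer units. It does not cover Adam.

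## 1 INTRODUCTION

At bounded output scale, every training point influences the logistic loss. At large scale, only points near the class boundary do. Anonymous (2027) shows that this change moves the fixed-scale minimizer of a width-one sine network from an unplaced feature to a placed one. In one input dimension, that paper certifies the switch and uses it to predict training.

Its Appendix Y.2 adds uniform noise coordinates. The population threshold stays where it was, but the threshold measured on a run's own sample rises by about 12% in dimension two and 40% in dimension four. The dependence on dimension and sample size is left undetermined. Two questions follow. How much data keeps the threshold bounded? With less data, can a larger scale or a larger network restore placement?

We answer both up to constant factors, for global minimizers and for rotation-equivariant learners.

- At scale $s$ above a constant, placing the minimizers takes $\Theta(d^2/s+d^{3/2})$ samples. Scale substitutes for data until $s\asymp\sqrt d$ and no further.
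- The own-sample threshold stays bounded exactly when $n=\Omega(d^2)$, although the network has only $d+3$ parameters.
- Every rotation-equivariant learner needs $\Omega(d^{3/2})$ samples, whatever form its output takes. One sine unit at large scale is thus optimal among these learners.

The task has one relevant coordinate, deterministic labels and a constant gap between the classes. Earlier equivariance bounds for sparse linear targets are linear in $d$ (Section 6). The superlinear cost here comes from requiring correctness on the whole support.

## 2 SETTING AND THE WIDENING BOUND

Let $I=[-0.8,0.8]$, $O=[-2,-1.2]\cup[1.2,2]$ and $d\ge2$. An input is $x=(t,z)$, where $t$ is uniform on $I\cup O$ and $z$ is independent and uniform on $[-2,2]^{d-1}$. This noise range matches the window widening reported by Anonymous (2027). The label is $y=-1$ on $I$ and $y=1$ on $O$. The sample consists of $n$ independent examples.

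A score $u:\mathbb R^d\to\mathbb R$ is *placed* if
$$u(x)>u(x')\quad\text{for all }x\in O\times[-2,2]^{d-1},\ x'\in I\times[-2,2]^{d-1}.$$
Placement is necessary for correct classification of the support.

Fix $1<a\le4$ and put $f(p)=p+a\sin p$. Since $f$ is odd, every width-one network with output scale $s>0$ can be written in the form below, with total loss $F$:
$$N_\theta(x)=s\,[f(wt+v\cdot z+b)-\lambda],\qquad F(\theta)=\sum_{i=1}^n\ell\big(y_iN_\theta(x_i)\big).$$
Here $\theta=(w,v,b,\lambda)$ and $\ell(\mu)=\log(1+e^{-\mu})$. A *minimizer* is a global minimizer of $F$ at fixed $s$. Let $\mathcal P_s$ be the event that minimizers exist and all of them are placed.

The noise-free gap is
$$G(w,b)=\min_O f(wt+b)-\max_I f(wt+b),\qquad G^\star=\sup G.$$
Taking $b$ at a local minimum of $f$ and $w\ne0$ small shows that $G^\star>0$. The positive constants $c,C$ depend only on $a$ and may change between occurrences. We write $\bar d=d+\log n$.

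**Proposition 1 (Widening bound).** *A placed unit has $0<|w|<a/1.4<3$ and $\|v\|_1<|w|/10$.*

*Proof.* By reflection take $w\ge0$. Setting $z=0$ gives
$$0<G(w,b)\le f(b-2w)-f(b+0.8w)\le2a-2.8w.$$
The inner preactivations fill an interval ending at $b+0.8w+2\|v\|_1$. Those of the right window fill an interval starting at $b+1.2w-2\|v\|_1$. These intervals must be disjoint, so $4\|v\|_1<0.4w$. □

## 3 THE FIXED-SCALE SAMPLE LAW

Define
$$n^\star(s)=\frac{d^2}{1+s}+d^{3/2}.$$

**Theorem 1 (Samples against scale).** *There are $s_0$ and $C$, depending only on $a\in(1,4]$, such that the following hold for all $d\ge2$ and $n\ge1$.*

*(i) For every $s>0$, $\ \mathbb P(\mathcal P_s)\le C\sqrt{n/n^\star(s)}$.*

*(ii) With probability at least $1-e^{-d}/n$, simultaneously for all $s\ge s_0$ with $n\ge Cn^\star(s)$, minimizers exist and each classifies the whole support correctly.*

Part (ii) follows from a bound on the noise weights.

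**Proposition 2 (Noise weights).** *Let $n\ge C\bar d$. With probability at least $1-e^{-d}/n$, for all $s\ge s_0$, minimizers exist and each satisfies*
$$\|v\|_2\le C\left(\sqrt{\frac{\bar d}{ns}}+\frac{\bar d}{n}\right),\qquad \min_{t\in I\cup O}y\,[f(wt+b)-\lambda]\ge\frac{G^\star}{4}.\tag{1}$$

Informally, the loss is carried by the roughly $n/s$ points within $1/s$ of a window endpoint. These points determine each logit coefficient $sv_j$ to accuracy $\sqrt{s/n}$. Hence $\|v\|_1$ is about $d/\sqrt{ns}$, and Proposition 1 requires $ns\gtrsim d^2$. The gain from scale ends when only about $d$ points carry the loss.

Appendix C proves the upper bound. Appendix D proves the lower bound by resampling one noise coordinate. If a minimizer gives that coordinate a very small weight, almost every resampled copy allows a lower loss. Since the original and the copy are exchangeable, this can happen only rarely. The argument needs neither convexity in $\theta$ nor uniqueness of the minimizer.

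Define the own-sample threshold by
$$s_{\rm own}=\inf\{s>0:\ \mathcal P_{s'}\text{ holds for all }s'\ge s\},\qquad\inf\emptyset=\infty.$$
When placement switches only once, this is the scale of the switch.

**Corollary 1 (Threshold law).** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following properties. If $n\le c_\delta d^{3/2}$, then $s_{\rm own}=\infty$ with probability at least $1-\delta$. If $n\ge Cd^{3/2}$, then with probability at least $1-\delta-e^{-d}/n$,*
$$c_\delta\left(1+\frac{d^2}{n}\right)\le1+s_{\rm own}\le C\left(1+\frac{d^2}{n}\right).$$

Anonymous (2027, Theorem 2) guarantees placement at a scale of order $\log n$. For the training points, that argument works in every dimension: $\inf F\le ne^{-sG^\star/2}$, and a loss below $\log2$ permits no mistake. Corollary 1 shows that the guarantee does not extend to the support. When $n$ is a large constant multiple of $d^{3/2}$, the threshold is of order $n^{1/3}$.

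## 4 EQUIVARIANT TRAINING CANNOT LOWER THE FLOOR

A *learner* receives the sample and $k\ge0$ independent auxiliary points uniform on $[-2,2]^d$. It may randomize, and it returns an arbitrary score $u$. It is *equivariant* if multiplying all $n+k$ points by any orthogonal matrix $Q$ changes the law of $u$ to that of $u\circ Q^\top$.

Gradient descent on a network with a fully connected first layer is equivariant with $k=0$ when that layer has isotropic Gaussian initialization. Indeed, rotating the inputs and the initial weight vectors together preserves every preactivation and rotates every first-layer update. Minibatches, momentum, weight decay and output-scale schedules preserve this property.

Anonymous (2027) initializes from $U(-1,1)$, which is not rotation invariant. The auxiliary points cover this case: for a first layer of width $k$, halve them and use them as the initial weight vectors.

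**Theorem 2 (The $d^{3/2}$ floor).** *There is an absolute constant $C$ such that every equivariant learner satisfies*
$$\mathbb P(u\text{ is placed})\le C\,\frac{n+k+\sqrt d}{d^{3/2}}.\tag{2}$$
*More generally, for every learner there is an orthogonal $Q$ such that, when all its input points are multiplied by $Q$, the probability that $u\circ Q$ is placed obeys (2).*

Theorem 1(ii) attains this rate for $k=0$ at any $s\ge\max(s_0,\sqrt d)$. Ties between minimizers can be broken equivariantly by working in a uniformly random orthonormal basis.

The difficulty in Theorem 2 is that the faces of the cube reveal its orientation, even without labels. We therefore tilt all axes at once, using one random sign for each pair of coordinates. Each point then reveals $O(\sqrt d)$ nats about the $\binom d2$ signs. The same points can train the learner with any coordinate as the signal, and a placed score reveals $\Omega(d)$ nats about the signs of that coordinate. Comparing the two amounts gives $(n+k)\sqrt d\gtrsim d^2$ (Appendix A).

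## 5 WHERE THE BOUNDS APPLY

Table 1: Sample sizes on the band task, at constant success probability.

| Goal | Learner | Samples |
|---|---|---|
| Placement | Search over the coordinate axes | $O(\log d)$ |
| Test error at most 1% | Minimizer at $s\ge s_0$ | $O(d)$ |
| Placement | Best equivariant learner, $k=0$ | $\Theta(d^{3/2})$ |
| Placement | Minimizer at $s\ge s_0$ | $\Theta(d^2/s+d^{3/2})$ |
| Placement | Minimizer at any bounded scale | $\Omega(d^2)$ |

For the first row, choose a coordinate whose values all lie in the windows prescribed by the labels. A given noise coordinate passes with probability $0.4^n$.

For the second row, (1) shows that a mistake requires $(1+a)|v\cdot z|\ge G^\star/4$. By Hoeffding's inequality this has probability at most $2e^{-cn/\bar d}$. At scales $s\ge s_0$, an unplaced minimizer can thus have a test error too small to detect by sampling. The lower bounds concern correctness on the support.

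Theorem 2 does not depend on the task being inner-versus-outer. Its proof also applies to the linearly separable task with negative window $[-2,0.8]$ and positive window $[1.2,2]$. There it covers the hard-margin support vector machine and $\ell_2$-regularized logistic regression.

## 6 RELATED WORK

Regularized logistic minimizers approach maximum-margin separators (Rosset et al., 2003). Anonymous (2027) studies placement at finite scale along such a path. The task, the placement criterion and the inequalities behind Proposition 1 come from that paper.

The reduction from equivariance to learning a whole orbit is due to Ng (2004), who obtains an $\Omega(d)$ bound with one relevant feature. Warmuth et al. (2024) and Ghosh et al. (2026) bound the average risk of equivariant learners on noisy sparse targets. Li et al. (2021) prove $\Omega(d^2)$ for a quadratic target that depends on every coordinate. György et al. (2025) give lower bounds for exact learning by symmetric learners, assuming an input distribution invariant under the symmetry group. The cube lacks rotational invariance, so we must also bound the information in the inputs. The factor $\sqrt d$ between $\ell_1$ and $\ell_2$ norms also underlies the robust-generalization gap of Schmidt et al. (2018).

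The closest precedents for (1) are the rates of Hsu & Mazumdar (2024) and Kuchelmeister & van de Geer (2024) for linear classification with Gaussian inputs. They pass from a square-root rate to a $d/n$ rate as label noise decreases. Our labels are noiseless and $s$ is chosen by the learner. The term $d^2/s$ is therefore a cost of the estimator, and an information bound cannot establish it.

Our resampling step borrows the $p$-value of the conditional randomization test (Candès et al., 2018). Averaging information over coordinates follows direct-sum arguments in communication complexity (Bar-Yossef et al., 2004).

## 7 METHODOLOGY AND LIMITATIONS

All proofs are analytic and use none of the numerical certificates of Anonymous (2027). Some constants come from compactness. In particular, $s_0$ may exceed the certified switch, and we do not predict the measured 12% and 40% shifts.

Theorem 1 concerns global minimizers. It does not assert that training finds them, and it does not constrain other stationary branches. Its lower bound holds at each scale separately. Its upper bound uses the positive density at the window endpoints. Adam is not equivariant, so its trajectories lie outside Theorem 2. Whether Adam can achieve placement with $o(d^{3/2})$ samples remains open.

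## REFERENCES

Anonymous. From class means to margins: Predicting hidden-unit placement in width-one networks. Under review at ICLR, 2027.

K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, 97, 1986.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: Model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80, 2018.

F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43, 1986.

A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

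A. György, T. Lattimore, N. Lazić, and C. Szepesvári. Beyond statistical learning: Exact learning is essential for general intelligence. arXiv:2506.23908, 2025.

D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. In *COLT*, 2024.

F. Kuchelmeister and S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. *Sankhya A*, 2024.

Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? In *ICLR*, 2021.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *NeurIPS*, 2003.

L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Mądry. Adversarially robust generalization requires more data. In *NeurIPS*, 2018.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

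M. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.

## A THE LOWER BOUND FOR EQUIVARIANT LEARNERS

We may assume that $d$ is large, since (2) is otherwise trivial for a suitable $C$.

Let $S$ be a skew-symmetric $d\times d$ matrix with independent uniform signs above the diagonal. Write $S_j$ for its $j$th column, and put
$$\rho=0.7/d,\qquad Q_S=\exp(\rho S).$$
The matrix $Q_S$ is orthogonal. Call $S$ *typical* if $\|S\|_{\rm op}\le C\sqrt d$. Applying the matrix norm bound stated in Lemma 5 to the upper triangle shows that this holds with probability at least $1-2e^{-d}$.

The points $\pm0.8$ and $\pm1.2$ cut $[-2,2]$ into five *cells*, each of length at least $0.4$. For $Z$ uniform on $[-2,2]^d$, let $X=Q_SZ$ and let $T_j$ be the cell containing $Z_j$. Let $\mathcal D$ consist of $M$ copies of $(X,T)$, independent given $S$. We write $\operatorname{MI}$ for mutual information and $H$ for discrete or differential entropy, in nats.

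**Lemma 1 (Information about one column).** *Some $j$ satisfies $\operatorname{MI}(S_j;\mathcal D)\le16M/\sqrt d$.*

*Proof.* The cells are independent of $S$, and rotation preserves differential entropy. Therefore
$$\operatorname{MI}(S;X,T)=H(X\mid T)-H(Z\mid T)\le\sum_j\big[H(X_j\mid T_j)-H(Z_j\mid T_j)\big].\tag{3}$$

Put $\epsilon=d^{-1/2}$ and $Q=Q_S$. From $Q^\top-\mathrm{Id}=-\int_0^\rho e^{-\tau S}S\,d\tau$ we get $\|Q^\top e_j-e_j\|_2\le\rho\|S_j\|_2\le\epsilon$. Hence $0\le1-Q_{jj}\le\epsilon^2/2$. Decompose
$$X_j=Z_j+(Q_{jj}-1)Z_j+\xi,\qquad \xi=\sum_{l\ne j}Q_{jl}Z_l.$$
The middle term has magnitude at most $\epsilon^2$. The variable $\xi$ is independent of $Z_j$, and $\mathbb E\xi^2\le4\epsilon^2/3$.

Fix a cell $J$. For fixed $\xi$ and $Z_j$ uniform on $J$,
$$\mathbb E\operatorname{dist}(Z_j+\xi,J)=\frac1{|J|}\int_0^{|J|}(|\xi|-\tau)_+\,d\tau\le\frac{\xi^2}{2|J|}.$$
It follows that $\mathbb E[\operatorname{dist}(X_j,J)\mid T_j=J]\le3\epsilon^2$. Entropy is at most the cross-entropy against the density $e^{-\operatorname{dist}(\cdot,J)/\epsilon}/(|J|+2\epsilon)$, so
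$$H(X_j\mid T_j=J)\le\log(|J|+2\epsilon)+3\epsilon\le\log|J|+8\epsilon.$$
Thus (3) is at most $8\sqrt d$. Conditional independence of the copies gives $\operatorname{MI}(S;\mathcal D)\le8M\sqrt d$.

Each independent sign occurs in exactly two columns. Shearer's inequality (Chung et al., 1986), applied conditionally on $\mathcal D$, states that $\sum_jH(S_j\mid\mathcal D)\ge2H(S\mid\mathcal D)$. Also $\sum_jH(S_j)=2H(S)$. Subtracting gives $\sum_j\operatorname{MI}(S_j;\mathcal D)\le16M\sqrt d$. □

Let $\Pi_j$ exchange coordinates $1$ and $j$. Say that $u$ *fits* $(S,j)$ if $u\circ Q_S\Pi_j$ is placed.

**Lemma 2 (Conflicting rotations).** *If $S,S'$ are typical and one score fits both $(S,j)$ and $(S',j)$, then $S_j$ and $S_j'$ differ in fewer than $0.3d$ entries.*

*Proof.* Suppose they differ in $q\ge0.3d$ entries. Put
$$\sigma=(S_j-S_j')/2,\qquad x^\pm=e_j\pm\sigma.$$
Since $\sigma_j=0$, we have $\|x^\pm\|_\infty=1$. Moreover $S_j\cdot x^\pm=\pm q$ and $S_j'\cdot x^\pm=\mp q$.

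Typicality gives $\|Q_S-\mathrm{Id}-\rho S\|_{\rm op}\le\rho^2\|S\|_{\rm op}^2/2\le C/d$. Since $\|x^\pm\|_2\le\sqrt d$, every coordinate $l$ satisfies
$$(Q_S^\top x^\pm)_l=x_l^\pm+\rho\,S_l\cdot x^\pm+O(d^{-1/2}).$$
All coordinates therefore have magnitude at most $1.7+O(d^{-1/2})<2$. Coordinate $j$ equals $1\pm\rho q+O(d^{-1/2})$, where $0.21\le\rho q\le0.7$. It lies in $O$ for $x^+$ and in $I$ for $x^-$.

Fitting $(S,j)$ thus requires $u(x^+)>u(x^-)$. The same calculation for $S'$ requires the reverse inequality. □

*Proof of Theorem 2.* Fix a learner. Let $p$ be its least success probability over the finitely many matrices $Q_S\Pi_j$. Set $M=k+2n+\lceil\sqrt d\rceil$ and take $j$ from Lemma 1.

We run the learner using only $\mathcal D$. The first $k$ points are its auxiliary points. Among the rest, keep the first $n$ whose cell $T_j$ is a window, and label them by that cell. Each point qualifies independently with probability $0.8$. By Hoeffding's inequality, fewer than $n$ qualify with probability at most $e^{-c\sqrt d}$. Given $S$ and that enough qualify, the input has exactly the law of the task transformed by $Q_S\Pi_j$. So, with probability at least $p-C/d$, the matrix $S$ is typical and the output $u$ fits $(S,j)$.

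Let $\widehat S$ be the first typical matrix, in a fixed order, such that $u$ fits $(\widehat S,j)$. Use a fixed matrix if there is none or if the simulation fails. By Lemma 2, the event
$$A=\{\widehat S_j\text{ and }S_j\text{ differ in fewer than }0.3d\text{ entries}\}$$
has probability at least $p-C/d$. If these two columns were independent, Hoeffding's inequality would bound its probability by $e^{-d/20}$. Data processing for relative entropy now gives
$$\frac d{20}\,\mathbb P(A)-\log2\le\operatorname{MI}(S_j;\widehat S_j)\le\operatorname{MI}(S_j;\mathcal D)\le\frac{16M}{\sqrt d}.$$
Hence $p$ obeys (2). For an equivariant learner, the success probability is the same for every orthogonal matrix. □

## B GEOMETRY AND SAMPLE REGULARITY

For given $(w,b)$, let $U=\max_If(wt+b)$ and $V=\min_Of(wt+b)$. Define the *slack* $\gamma(t)$ as $U-f(wt+b)$ on $I$ and $f(wt+b)-V$ on $O$. Let $E$ be the set of six window endpoints.

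The set $K=\{(w,b):G\ge G^\star/2\}$ is compact modulo $2\pi$ in $b$, because $G\le2a-2.8|w|$. In particular, $G^\star$ is attained. On $K$ we have $c\le|w|<3$.

**Lemma 3 (The hardest points are endpoints).** *If $G(w,b)>0$ and $\gamma(t)=0$, then $f'(wt+b)\ne0$. There is $\kappa>0$ such that, uniformly on $K$,*
$$\gamma(t)\le\kappa\ \Longrightarrow\ |f'(wt+b)|\ge\kappa,\qquad\text{and}\qquad\gamma(t)\ge c\operatorname{dist}(t,E).$$

*Proof.* Take $w>0$. All critical points of $f$ are nondegenerate, and $f(p+2\pi)=f(p)+2\pi$. The drop from a local maximum to the next local minimum is
$$D(a)=2\big(\sqrt{a^2-1}-\arccos(1/a)\big)\le D(4)<2\pi.$$

A critical point attaining $U$ must be a local maximum. All values of $f$ to its left are smaller, including those on the left outer window. This contradicts $V>U$.

A critical point attaining $V$ must be a local minimum. Since $D(a)<2\pi$, the set $\{f<V\}$ is then a left half-line. It contains the inner preactivations, and hence also the left outer ones. This contradicts the definition of $V$.

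By compactness, $\max(\gamma(t),|f'(wt+b)|)$ exceeds some $\kappa>0$ on $K\times(I\cup O)$. This proves the implication. From a point with $\gamma(t)\le\kappa$, move within its window in the direction of decreasing slack. The slack falls at rate at least $\kappa|w|$ and stays nonnegative, so an endpoint lies within $\gamma(t)/(\kappa|w|)$. When $\gamma(t)>\kappa$, use $\operatorname{dist}(t,E)\le0.8$. □

Every unit vector $\nu\in\mathbb R^{d-1}$ satisfies
$$\mathbb P(1\le\nu\cdot z\le20)\ge1/120.\tag{4}$$
Indeed, $\nu\cdot z$ is symmetric, with variance $4/3$ and kurtosis at most 3. The Paley–Zygmund inequality gives $\mathbb P(|\nu\cdot z|\ge1)\ge1/48$, and Chebyshev's inequality gives $\mathbb P(|\nu\cdot z|>20)\le1/300$.

**Lemma 4 (Localization in every dimension).** *For each $r_0>0$ there is $\eta\in(0,G^\star/2)$, independent of $d$, such that*
$$\mathbb P\big\{y\,[f(wt+v\cdot z+b)-\lambda]<G^\star/2-\eta\big\}\le\eta\tag{5}$$
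*implies $\|v\|_2\le r_0$ and $y\,[f(wt+b)-\lambda]\ge G^\star/4$ on $I\cup O$.*

*Proof.* Otherwise take counterexamples $\theta_l$, in any dimensions, with $\eta_l\to0$. By reflection and periodicity assume $w_l\ge0$ and $\lambda_l\in[0,2\pi]$. Put $B_l=b_l+v_l\cdot z$.

By Markov's inequality, with probability at least $1-4\eta_l$ the conditional probability of the event in (5), given $B_l$, is below $1/4$. In that case both $[-2,-1.2]$ and $[0,0.8]$ contain a correctly classified $t$. Since $|f(p)-p|\le a$,
$$B_l-1.2w_l+a\ge\lambda_l\ge B_l-a.$$
Thus $w_l$ is bounded and $B_l$ is tight. Along a subsequence, $w_l\to w$, $\lambda_l\to\lambda$, and $B_l\to B$ in distribution.

Passing to the limit and using continuity gives
$$y\,[f(wt+\beta)-\lambda]\ge G^\star/2\quad\text{for all }t\in I\cup O,\ \beta\in\operatorname{supp}B.$$
For every such $\beta$, this forces $G(w,\beta)=G^\star$ and $\max_If(wt+\beta)=\lambda-G^\star/2$.

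Log-concavity of probability measures is preserved by affine images and weak limits (Borell, 1974), so $\operatorname{supp}B$ is an interval. Suppose it has an interior point $\beta$, and let $t$ attain the inner maximum there. Then $\beta'\mapsto f(wt+\beta')$ has a local maximum at $\beta$, contradicting Lemma 3.

Hence $B$ equals a constant $\beta$. As $b_l$ is a median of $B_l$, we have $b_l\to\beta$ and $v_l\cdot z\to0$ in probability. By (4), $\|v_l\|_2\to0$. The functions $y[f(w_lt+b_l)-\lambda_l]$ converge uniformly to a function that is at least $G^\star/2$. Both conclusions therefore hold for large $l$, a contradiction. □

Cut $I\cup O$ into four intervals of length $0.8$ and halve them repeatedly. Call the resulting intervals *bins*. A bin of length $h$ has expected count $m=nh/3.2$. Call it *large* if $m\ge C_0\bar d$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 5 (Regular samples).** *There is an event $\mathcal E$ of probability at least $1-e^{-d}/n$ on which the following hold.*

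*(S1) Every set $\{t\in W,\ \alpha\cdot x\in J\}$, with $W$ a window, $\alpha\in\mathbb R^d$ and $J$ an interval, has empirical frequency within $C\sqrt{\bar d/n}$ of its probability.*

*(S2) Every large bin contains at most $2m$ points. For every unit $\nu$, these points satisfy $\sum(\nu\cdot z_i)^2\le Cm$.*

*(S3) For every large bin and unit $\nu$, at least $m/500$ of its points satisfy $1\le\nu\cdot z_i\le20$.*

*(S4) In every large bin, all partial sums of the $z_i$, taken in increasing order of $t_i$, have norm at most $C\sqrt{m\bar d}$.*

*Proof.* We use three standard bounds. Each fails with probability at most $2e^{-\tau}$.

- Over a class of VC dimension $O(d)$, frequencies in $M$ independent draws deviate by at most $C\sqrt{(d+\tau)/M}$. This is Vershynin (2018, Theorem 8.3.23) with the bounded-differences inequality.
- An $M\times d$ matrix with independent centered entries bounded by 2 has norm at most $C(\sqrt M+\sqrt d+\sqrt\tau)$ (Vershynin, 2018, Theorem 4.4.5).
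- A sum of $M$ independent copies of $z$ has norm at most $C\sqrt{M(d+\tau)}$, by Hoeffding's inequality on a $1/2$-net of the sphere.

Take $\tau=10\bar d$. The first bound gives (S1). By Chernoff's inequality, a given large bin contains between $m/2$ and $2m$ points, except with probability $2e^{-\tau}$. Now condition on all $t_i$. The second bound gives (S2), the first together with (4) gives (S3), and the third gives (S4). There are at most $2n$ large bins and at most $n$ partial sums in each, so a union bound completes the proof. □

## C PLACEMENT ABOVE THE SAMPLE LAW

*Proof of Proposition 2.* Work on $\mathcal E$. Put $r_0=\kappa/(50a)$ and take $\eta$ from Lemma 4. We assume $s\ge s_0\ge1$ and $n\ge C_1\bar d$, with $s_0$ and $C_1$ large. The other constants below do not depend on these two.

**Localization.** A gap maximizer with $v=0$ and $\lambda=(U+V)/2$ has $F\le ne^{-sG^\star/2}$. Consider any $\theta$ satisfying this inequality. Since $\ell(\mu)\ge e^{-\mu}/2$ for $\mu\ge0$, the event in (5) has empirical frequency at most $2e^{-s\eta}$.

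Because $D(a)<2\pi$, every level set of $f$ has at most three points. The event is therefore a disjoint union of at most six sets from (S1). Its probability is at most $2e^{-s\eta}+C\sqrt{\bar d/n}\le\eta$.

Lemma 4 now gives $\|v\|_2\le r_0$ and the second inequality in (1). In particular, $(w,b)\in K$ and $U<\lambda<V$. The sublevel set is thus compact modulo the common period of $(b,\lambda)$, and minimizers exist.

**The noise-free comparison.** Fix a minimizer $\theta$. Put $r=\|v\|_2$, $\theta_0=(w,0,b,\lambda)$, and
$$\mu(t)=sy\,[f(wt+b)-\lambda],\qquad\mu_0=\min_{I\cup O}\mu>0.$$
Lemma 3 gives $\mu(t)\ge\mu_0+s\gamma(t)\ge\mu_0+cs\operatorname{dist}(t,E)$.

Let $h$ be the least length of a large bin subject to $h\ge1/s$, and let $m=nh/3.2$. Then
$$h\le2\max\{1/s,\ 3.2C_0\bar d/n\}\le r_0.\tag{6}$$
For each bin $J$ of length $h$, put $\omega_J=\sup_Je^{-\mu}$. The distance of a bin from $E$ is an integer multiple of $h$, and at most six bins share each distance. Summing a geometric series and using (S2),
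$$\sum_J\omega_J\le Ce^{-\mu_0},\qquad F(\theta)\le F(\theta_0)\le Cme^{-\mu_0}.\tag{7}$$

**Points harmed by the noise weights.** Write
$$\xi_i=v\cdot z_i,\quad p_i=wt_i+b+\xi_i,\quad\mu_i=\mu(t_i),\quad\Delta_i=y_iN_\theta(x_i)-\mu_i.$$
The minimum $\mu_0$ is attained at an endpoint $t_0$ of zero slack, where $|f'(wt_0+b)|\ge\kappa$.

Apply (S3) to the bin containing $t_0$ with $\nu=\pm v/r$, choosing the sign that lowers the margin. If $r=0$, use any unit vector. We obtain a set $A$ of at least $m/500$ points with $r\le|\xi_i|\le20r$. Their preactivations, with or without noise, lie within $3h+20r\le23r_0$ of $wt_0+b$. Since $|f''|\le a$, the derivative keeps its sign there and has magnitude at least $\kappa/2$. Also $|f'|\le5$ everywhere. Thus, for $i\in A$,
$$\mu_0\le\mu_i\le\mu_0+15sh,\qquad-100sr\le\Delta_i\le-\frac{\kappa sr}2,\qquad|f'(p_i)|\ge\frac\kappa2.\tag{8}$$

**A first bound.** Suppose $r\ge60h/\kappa$. Then each point of $A$ has margin at most $\mu_0-\kappa sr/4$. By convexity, its loss is at least $|\ell'(\mu_0)|\kappa sr/4\ge csre^{-\mu_0}$. Summing over $A$ and comparing with (7) gives $sr\le C$. Since $1/s\le h$, in either case
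$$r\le Ch.\tag{9}$$
If $n<3.2C_0\bar ds$, then (6) and (9) give $r\le C\bar d/n$, as required.

**The refined bound.** Suppose instead that $n\ge3.2C_0\bar ds$. Then $1\le sh\le2$, $m\asymp n/s$ and $sr\le C$. Write
$$F(\theta)-F(\theta_0)=\sum_i\ell'(\mu_i)\Delta_i+\sum_iR_i,$$
where every Taylor remainder $R_i$ is nonnegative by convexity of $\ell$.

For $i\in A$, both $\mu_i$ and $\mu_i+\Delta_i$ lie within $C$ of $\mu_0$. Since $\ell''(\mu)\ge e^{-|\mu|}/4$, (8) gives
$$\sum_iR_i\ge c\,ms^2r^2e^{-\mu_0}.$$

Next, $|\Delta_i-sy_if'(wt_i+b)\xi_i|\le as\xi_i^2/2$. By (S2) and (7), this approximation changes $\sum_i\ell'(\mu_i)\Delta_i$ by at most $Cmsr^2e^{-\mu_0}$.

What remains is $s\,v\cdot\sum_i\psi(t_i)z_i$, where $\psi(t)=\ell'(\mu(t))\,y\,f'(wt+b)$. On a bin $J$ we have $|\psi|\le C\omega_J$ and $|\psi'|\le Cs\omega_J$. As $sh\le2$, the total variation of $\psi$ on $J$ is at most $C\omega_J$. Summation by parts in each bin, followed by (S4) and (7), gives
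$$\Big\|\sum_i\psi(t_i)z_i\Big\|_2\le C\sqrt{m\bar d}\sum_J\omega_J\le C\sqrt{m\bar d}\,e^{-\mu_0}.$$

Combining the three estimates with $F(\theta)\le F(\theta_0)$,
$$0\ge cms^2r^2-Cmsr^2-Csr\sqrt{m\bar d}.$$
For $s_0$ large, the first term absorbs the second. Hence $sr\le C\sqrt{\bar d/m}$, which gives $r\le C\sqrt{\bar d/(ns)}$. □

*Proof of Theorem 1(ii).* Suppose $s\ge s_0$ and $n\ge Ln^\star(s)$, with $L$ a large constant. Then
$$\frac{d^2}{ns}\le\frac2L,\qquad\frac{d^{3/2}}n\le\frac1L,\qquad\frac{d\log n}n\le\frac{\log n}{L^{2/3}n^{1/3}}\le\frac2{L^{2/3}}.$$
Proposition 2 therefore applies on $\mathcal E$ and gives $\|v\|_1\le\sqrt d\,\|v\|_2\le CL^{-1/3}$. Every point of the support has margin at least $s\,[G^\star/4-2(1+a)\|v\|_1]$. This is positive for large $L$. □

## D FAILURE OF PLACEMENT BELOW THE SAMPLE LAW

At a minimizer with preactivations $p_i$, put $g_i=\ell'(y_iN_\theta(x_i))\,y_if'(p_i)$.

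**Lemma 6 (Gradient weights).** *There is $C_2$ such that, on $\mathcal E$, if $s>0$ and $n\ge C_2\bar d(1+s)$, every placed minimizer satisfies*
$$\|g\|_2\ge c\,|w|\sqrt{\frac{1+s}n}\;F(\theta).$$

*Proof.* First let $s\ge s_0$. For large $C_2$ we are in the refined case of Appendix C. By (8), $|g_i|\ge ce^{-\mu_0}$ for $i\in A$. Then (7) gives
$$\|g\|_2\ge c\sqrt m\,e^{-\mu_0}\ge cF(\theta)/\sqrt m.$$
The claim follows from $m\asymp n/s$ and $|w|<3$.

Now let $s<s_0$. By Proposition 1, all preactivations lie within $2.2|w|<7$ of $b$, so all logits lie within $C$ of each other. Comparison with the zero network gives $F(\theta)\le n\log2$. By (S1), each class has at least $n/4$ points, and so has a point with loss at most $4\log2$. These facts bound all logits in absolute value. Thus $|\ell'(y_iN_\theta(x_i))|\ge c$ for every $i$.

At most six zeros of $f'$ lie within $|w|/20$ of the preactivation range. Conditioning on $z$ shows that a preactivation is within $|w|/20$ of a given zero with probability at most $1/32$. By (S1), at least $n/2$ points are farther than this from every zero. Since $f'$ is periodic with simple zeros, these points have $|f'(p_i)|\ge c|w|$. Hence $\|g\|_2\ge c|w|\sqrt n\ge c|w|F(\theta)/\sqrt n$. This suffices because $1+s\le1+s_0$. □

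**Lemma 7 (Resampling).** *If $1+s\le\sqrt d$ and $n\ge C_2\bar d(1+s)$, then*
$$\mathbb P(\text{some minimizer is placed})\le\frac{C\sqrt{n(1+s)}}d+\frac{e^{-d}}n.$$

*Proof.* Let $F^*=\inf F$. For a noise coordinate $j$, replace the column $(z_{ij})_{i\le n}$ by an independent copy $(z_i')_{i\le n}$, and let $F_j^*$ be the new infimum. Define
$$\pi_j=\mathbb P(F_j^*\ge F^*\mid\text{original sample}).$$
Given the other columns, $F^*$ and $F_j^*$ are independent and identically distributed. Thus $\pi_j$ is a valid $p$-value:
$$\mathbb P(\pi_j\le\delta)\le\delta\quad\text{for every }\delta>0.\tag{10}$$

Fix a sample in $\mathcal E$ that has a placed minimizer $\theta$. Put $\tau=|w|/(5(d-1))$, so that $0<\tau\le d^{-1/2}\le1/(1+s)$. By Proposition 1, at least half of the noise coordinates have $|v_j|\le\tau$. Fix such a $j$.

On the resampled data, replace $v_j$ by $\beta\in\{-\tau,\tau\}$ and keep the other parameters. Preactivation $i$ moves by $\zeta_i=\beta z_i'-v_jz_{ij}$, and $|\zeta_i|\le4\tau$. Define
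$$\phi_i(\zeta)=\ell\big(y_is\,[f(p_i+\zeta)-\lambda]\big).$$
The inequalities $0\le\ell''\le|\ell'|\le\ell$ give $|\phi_i'|\le5s\phi_i$ and $|\phi_i''|\le Cs(1+s)\phi_i$. The first implies $\phi_i(\zeta)\le e^{20}\phi_i(0)$ for $|\zeta|\le4\tau$. Taylor's theorem then gives
$$\phi_i(\zeta_i)\le\phi_i(0)+sg_i\zeta_i+Cs(1+s)\tau^2\phi_i(0).$$

Stationarity of $\theta$ in $v_j$ means $\sum_ig_iz_{ij}=0$. Summing over $i$ and choosing the better sign of $\beta$,
$$F_j^*\le F^*-s\tau\Big|\sum_ig_iz_i'\Big|+Cs(1+s)\tau^2F^*.$$
So $F_j^*\ge F^*$ requires $|\sum_ig_iz_i'|\le C(1+s)\tau F^*$.

Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986). Hence, with the original sample fixed, $\sum_ig_iz_i'/\|g\|_2$ has density at most $\sqrt2/4$. Lemma 6 gives
$$\pi_j\le\frac{C(1+s)\tau F^*}{\|g\|_2}\le\frac{C\sqrt{n(1+s)}}d=:\delta.$$

We have shown that, on $\mathcal E$, a placed minimizer forces $\pi_j\le\delta$ for at least half of the noise coordinates. By (10) and Markov's inequality, that event has probability at most $2\delta$. □

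*Proof of Theorem 1(i).* We may assume $n\le n^\star(s)\le2d^2$. Then $\bar d\le3d$ and $e^{-d}/n\le1/d\le\sqrt{2n/n^\star(s)}$.

Apply the second statement of Theorem 2, with $k=0$, to a learner that measurably selects a minimizer whenever one exists. Rotating the sample rotates the set of minimizers. This learner therefore succeeds with probability at least $\mathbb P(\mathcal P_s)$ for every $Q$, and so
$$\mathbb P(\mathcal P_s)\le C\left(\frac n{d^{3/2}}+\frac1d\right).\tag{11}$$

If $1+s>\sqrt d$, then $n^\star(s)\le2d^{3/2}$, and (11) proves the claim.

If $1+s\le\sqrt d$, then $n^\star(s)\le2d^2/(1+s)$, so a bound of $C\sqrt{n(1+s)}/d$ suffices. Lemma 7 supplies it when $n\ge C_2\bar d(1+s)$. Otherwise $\sqrt n\le C\sqrt{d(1+s)}$, and (11) supplies it. □

*Proof of Corollary 1.* For every $s>0$, $\mathbb P(s_{\rm own}<s)\le\mathbb P(\mathcal P_s)$. Letting $s\to\infty$ in Theorem 1(i) gives $\mathbb P(s_{\rm own}<\infty)\le C\sqrt{n/d^{3/2}}$, which proves the first statement.

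For the lower bound in the second statement, apply Theorem 1(i) at $1+s=(\delta/C)^2d^2/n$ whenever this exceeds 1. With probability at least $1-\delta$, we get $1+s_{\rm own}\ge\max\{1,(\delta/C)^2d^2/n\}$.

For the upper bound, take $C$ from Theorem 1 and let $n\ge2Cd^{3/2}$. Then Theorem 1(ii) applies simultaneously to all $s\ge\max\{s_0,\,2Cd^2/n\}$. □
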